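# Outlier-robust Mean Estimation with Unknown Covariance: A Staircase of Breakdown Points

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mean estimation with an $\varepsilon$-fraction of adversarial outliers when the covariance is unknown and the error is measured in its Mahalanobis norm. Suppose that thin slabs have probability at most $p$ and that $k$-th moments are bounded relative to the variance. We determine the optimal breakdown point $\varepsilon^*$ for every $p$ and every dimension. As a function of $p$ it is a staircase, with plateaus at $\frac12,\frac13,\frac14,\dots$ joined by linear ramps. For all but countably many $p$ it exceeds the breakdown point of the covariance, so the mean can be estimated in a norm that cannot itself be estimated. Below $\varepsilon^*$ the minimax error is of order $\varepsilon^{1-1/k}(\varepsilon^*-\varepsilon)^{-1/k}$, uniformly in the dimension.

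For distributions with sum-of-squares certificates, we attain this breakdown point and this rate of divergence in polynomial time. For Gaussians with unknown covariance we obtain error $O\big(\sqrt{\log(e/\delta)}+\sqrt{d/(\delta n)}\big)$ in polynomial time, where $\delta=1-2\varepsilon$. In contrast, estimators that return a convex combination of feasible means have worst-case error $\Omega(1/\delta)$.

## 1 Introduction

In robust mean estimation, an adversary tampers with a sample before the algorithm sees it. We use the strong contamination model.

**Definition 1.1 ($\varepsilon$-corruption).** Points $z_1,\dots,z_n\in\mathbb R^d$ are an $\varepsilon$-corruption of $x_1,\dots,x_n$ if $z_i=x_i$ for at least $(1-\varepsilon)n$ indices. The other points may depend arbitrarily on the sample.

Chen, Sridharan and Steurer [CSS25] determined how the error of efficient estimators diverges as $\varepsilon$ approaches the breakdown point $\frac12$. For certifiably bounded $k$-th moments, the sum-of-squares (SoS) program of [KSS18] has the optimal Euclidean error, of order $\varepsilon^{1-1/k}(1-2\varepsilon)^{-1/k}$. Their proof rests on *overlap*. Two explanations of the data share mass $1-2\varepsilon$, and the mean of the shared part is close to both of their means. The triangle inequality then shows that every feasible mean is a good estimate.

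That last step needs a norm common to all explanations. When the covariance $\Sigma$ is unknown, the natural loss is $\|\hat\mu-\mu\|_\Sigma=\|\Sigma^{-1/2}(\hat\mu-\mu)\|_2$, and each explanation has its own norm. The triangle inequality is lost. However, the mean of the overlap is still close to each of the two means in the corresponding norm. This suggests using the overlap as the estimate, and it raises the following question.

> *How much corruption can be tolerated if one point must be accurate for every explanation of the data in that explanation's own norm, and how fast does the error diverge at the threshold?*

Earlier work treats the extremes. Under moment-equivalence or anti-concentration assumptions, dimension-free Mahalanobis error is attainable for sufficiently small $\varepsilon$ [KSS18, DL21]. With second moments alone, Chen and Cherapanamjeri [CC23] show that the error is unbounded at $\varepsilon=1/(d+1)$, and they obtain bounded error for $\varepsilon\le1/(6d)$.

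In classical robust statistics, affine equivariant scatter functionals have breakdown point at most $(1-p)/2$ when a hyperplane has mass $p$ [DG05]. Equivariant location estimators can exceed the scatter bound in finite samples [Zuo04], but cannot always reach $\frac12$ [DG07]. These results concern boundedness at a fixed distribution or sample. We seek uniform, dimension-free error bounds, and lower bounds against all estimators.

### 1.1 Our Results

#### 1.1.1 Distributions with a small-ball property

**Definition 1.2.** Let $p\in(0,1)$, $\kappa\in(0,1]$, $k\ge2$ and $B\ge1$. The class $\mathcal C=\mathcal C_d(p,\kappa,k,B)$ consists of the distributions on $\mathbb R^d$, with mean $\mu$ and invertible covariance $\Sigma$, such that for all $v\ne0$ and $a\in\mathbb R$,
$$\Pr\big[|\langle v,X\rangle-a|\le\kappa\sigma_v\big]\le p,\qquad \mathbb E|\langle v,X-\mu\rangle|^k\le B^k\sigma_v^k,\qquad\text{where }\sigma_v^2=v^{\top}\Sigma v .$$

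Given an observed distribution $P$, we call $D\in\mathcal C$ *feasible* if $d_{TV}(P,D)\le\varepsilon$. The minimax error with unlimited samples is
$$\mathcal R(\varepsilon)=\sup_P\ \inf_{y\in\mathbb R^d}\ \sup_{D\text{ feasible}}\|y-\mu_D\|_{\Sigma_D}.$$
Put $L=\lfloor 2/(1-p)\rfloor\ge2$ and define
$$\varepsilon^*(p)=\min\Big\{\frac1L,\ \frac{L+2}{2(L+1)}-\frac{Lp}{2(L-1)}\Big\},\qquad \varepsilon_d^*(p)=\max\Big\{\varepsilon^*(p),\frac1{d+1}\Big\}.$$
The first pieces of this staircase are as follows.

| $p$ | $(0,\frac16]$ | $[\frac16,\frac13]$ | $[\frac13,\frac7{18}]$ | $[\frac7{18},\frac12]$ | $[\frac12,\frac{21}{40}]$ |
|---|---|---|---|---|---|
| $\varepsilon^*(p)$ | $\frac12$ | $\frac23-p$ | $\frac13$ | $\frac58-\frac34p$ | $\frac14$ |

Throughout, $\Delta=\varepsilon_d^*(p)-\varepsilon$.

**Theorem 1.3.** For all $p,k$ there are $\kappa_0,B_0$ such that, whenever $\kappa\le\kappa_0$ and $B\ge B_0$,
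$$\mathcal R(\varepsilon)\asymp\frac{\varepsilon^{1-1/k}}{\Delta^{1/k}}\quad\text{for }\varepsilon<\varepsilon_d^*(p),\qquad\qquad \mathcal R(\varepsilon)=\infty\quad\text{for }\varepsilon\ge\varepsilon_d^*(p).$$
The implied constants do not depend on $d$ or $\varepsilon$, and the upper bound holds for all $\kappa,B$. For $\Delta>0$, error $O(\Delta^{-1/k})$ is attainable with probability $0.99$ from an $\varepsilon$-corruption of $n\ge Cd/\Delta^2$ samples.

One checks that $\varepsilon^*(p)\ge(1-p)/2>1/(L+1)$. The first inequality is strict unless $2/(1-p)$ is an integer. The next lemma shows that Theorem 1.3 cannot be obtained by estimating the covariance first, or by returning feasible means. Its first part is a version of the classical scatter bound.

**Lemma 1.4 (Lower bounds for feasible means).** Let $\kappa$ be sufficiently small and $B$ sufficiently large.

1. If $\varepsilon\ge(1-p)/2$, two feasible distributions can have arbitrarily large variance ratio in some direction, and arbitrarily large $\|\mu_2-\mu_1\|_{\Sigma_1}$.
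2. Let $p\le\frac16$ and $d\ge2$, and let $\delta=1-2\varepsilon>0$ be small. There is a $P$ for which every point in the convex hull of the feasible means has error $\Omega(1/\delta)$ with respect to some feasible Gaussian.

#### 1.1.2 Certifiable distributions

For an affine function $\ell$ and a distribution $Q$, write $\|\ell\|_Q^2=\mathbb E_Q\,\ell(X)^2$. We use affine versions of certifiable anti-concentration [KKK19, RY20] and certifiable hypercontractivity [KSS18].

**Definition 1.5.** Let $t\ge2$ be even, let $B'\ge1$, and let $q$ be an even polynomial of degree at most $t$ with $q(0)=1$. A distribution $Q$ with invertible covariance is *certifiable at level $p'$*, with parameters $(q,t,B')$, if the forms
$$\|\ell\|_Q^{2t}\Big(p'-\mathbb E_Q\,q\big(\ell(X)/\|\ell\|_Q\big)^2\Big)\qquad\text{and}\qquad B'^4\|\ell\|_Q^4-\mathbb E_Q\,\ell(X)^4$$
are sums of squares in the coefficients of $\ell$.

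**Theorem 1.6.** Let $d\ge L$ and $\varepsilon<\varepsilon^*(p)$. Let $D\in\mathcal C$ be certifiable at a level $p'<(1-\varepsilon^*(p))^2$, and let $k\ge4t$. There is an algorithm that takes the parameters and an $\varepsilon$-corruption of $n\ge(2d)^C+Cd/\Delta^2$ samples from $D$, runs in time $n^C$, and with probability $0.99$ returns $\hat\mu$ with
$$\|\hat\mu-\mu\|_\Sigma\le C\Delta^{-1/k}.$$
The constant $C$ does not depend on $d$ or $\varepsilon$.

We will see that $p<(1-\varepsilon^*(p))^2$ always holds. The certificate may therefore be loose by a constant, and the algorithm still reaches the threshold of the true $p$.

**Lemma 1.7.** Let $\nu$ be finitely supported and give mass at most $p$ to every hyperplane not containing its support. For every $\Gamma\succ0$ and $p'>p$, the distribution $\nu*\mathcal N(0,\Gamma)$ is certifiable at level $p'$. The parameters do not depend on $\Gamma$ or on the ambient dimension.

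Our hard instances at $\varepsilon=\varepsilon^*(p)$ have this form. Hence the threshold in Theorem 1.6 cannot be raised, even with unbounded computation.

#### 1.1.3 Gaussian distributions

**Theorem 1.8.** There is an absolute constant $C$ with the following property. Let $\varepsilon<\frac12$, $\delta=1-2\varepsilon$ and $n\ge(2d)^C$. Given $\varepsilon$ and an $\varepsilon$-corruption of $n$ samples from $\mathcal N(\mu,\Sigma)$, with $\mu$ and $\Sigma\succ0$ unknown, one can compute in time $n^C$ a vector $\hat\mu$ such that, with probability $0.99$,
$$\|\hat\mu-\mu\|_\Sigma\le C\Big(\sqrt{\log(e/\delta)}+\sqrt{d/(\delta n)}\Big).$$

For *known* covariance, [CSS25] obtain error $O(\sqrt{\log(1/\delta)})$ in time $n^{O(\log(1/\delta))}$ and ask whether polynomial time is possible. Theorem 1.8 answers this question without knowledge of the covariance. For $\varepsilon\ge\frac14$, our bound coincides with the known-covariance minimax rate that Peng and Neykov [PN26] established without computational constraints.

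### 1.2 Technical Overview

Two explanations that overlap in mass more than $p$ have comparable Mahalanobis norms, because their overlap does not fit inside a thin slab of either one. Choose a maximal family of explanations whose pairwise overlaps are at most about $p$. Every other explanation is comparable to one of these representatives, so it suffices to find a point that is good for all the representatives.

Such a point exists if the representatives have a common overlap. Inclusion–exclusion shows that there are at most $L$ of them when $\varepsilon$ is below the second term in $\varepsilon^*(p)$. Any $L$ explanations have a common overlap when $\varepsilon<1/L$. These two conditions produce the ramps and the plateaus. Distributions on the facets of a simplex show that both are necessary.

The argument examines only finitely many slabs, and these are determined by the candidate norms. Given a list that contains a constant-factor approximation of the true norm, we can therefore enforce the required inequalities by linear programming. We use SoS only to produce the list. This is why the degree does not grow as $\Delta\to0$.

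### 1.3 Notation

Let $V$ be the space of affine functions on $\mathbb R^d$. A *norm* always means a Euclidean norm on $V$. For a norm $N$, put
$$h_N(y)=\max_{\ell\ne0}|\ell(y)|/N(\ell).$$
The sublevel sets of $h_N$ are compact and convex. For $N=\|\cdot\|_D$ we write $h_D$. By Cauchy–Schwarz,
$$h_D(y)^2=1+\|y-\mu_D\|_{\Sigma_D}^2. \tag{1}$$
Constants may depend on the parameters in Definitions 1.2 and 1.5, but never on $d$, $n$ or $\varepsilon$. We state running times in the usual idealized model, with real arithmetic and exact solution of polynomial-size semidefinite programs. We write $\tilde{\mathbb E}$ for a pseudo-expectation; see [CSS25, Appendix B] for background.

### 1.4 Organization

Sections 2.1 and 2.2 prove the statistical upper bounds. Sections 2.3 and 2.4 give the efficient algorithm, and Section 2.5 treats Gaussians. Appendix A contains the lower bounds, and Appendix B the facts about certificates.

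## 2 Robust Mean Estimation via Overlaps

### 2.1 Identifiability from multi-way overlaps

Define
$$\phi(\varepsilon)=1-2\varepsilon+\frac{(L+1)\varepsilon-1}{\binom{L+1}2}.$$
This affine function has slope $-2(L-1)/L\le-1$, and it equals $p$ at the second term in the definition of $\varepsilon^*(p)$. Hence
$$\phi(\varepsilon)\ge p+\varepsilon^*(p)-\varepsilon\qquad\text{for }\varepsilon\le\varepsilon^*(p). \tag{2}$$
Also $(1-\varepsilon)^2-\phi(\varepsilon)=(\varepsilon-\frac1L)^2+\frac{L-1}{L^2(L+1)}>0$. This gives the inequality $p<(1-\varepsilon^*(p))^2$ mentioned above.

Fix $P$, assume $\Delta>0$, and fix $\rho\in(0,1]$ and $R\ge1$. Put $\gamma=1/(6L^2)$. A *weight* is a measurable $w:\mathbb R^d\to[0,1]$ with $\mathbb E_Pw=1-\varepsilon$, and we write $w(E)=\mathbb E_P[w\mathbf 1_E]$. A pair $(N,w)$ *passes the test* $\ell\in V$ if $\ell=0$ or the following three inequalities hold:
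$$w\{|\ell|\le\rho N(\ell)\}\le p+\Delta/4, \tag{T1}$$
$$w\{|\ell|>R\,N(\ell)\}\le\Delta/2, \tag{T2}$$
$$w\{|\ell|>3L\,N(\ell)\}\le\gamma. \tag{T3}$$

With a finite list of norms $(N_j)$ we associate the following tests, in the spirit of a Scheffé tournament.

* For each ordered pair $(i,j)$, a function $\ell_{ij}\ne0$ maximizing $N_i(\ell)/N_j(\ell)$.
* For each nonempty index set $J$ with $|J|\le L$, functions $(\ell_{J,j})_{j\in J}$ minimizing $\sum_{j\in J}N_j(\ell_{J,j})$ subject to $\sum_{j\in J}\ell_{J,j}\equiv1$.

**Lemma 2.1 (Identifiability).** Suppose that for each $j$ there is a weight $w_j$ such that $(N_j,w_j)$ passes all the associated tests. Then
$$\min_y\max_j h_{N_j}(y)\le 3LR/\rho .$$

*Proof.* Write $h_j=h_{N_j}$ and $\bar w_j=1-w_j$. For an index set $J$, let
$$\theta_J=\mathbb E_P\min_{j\in J}w_j,\qquad H_J=\min_y\max_{j\in J}h_j(y).$$

*Step 1: a common overlap gives a common point.* Let $|J|\le L$. The infimal convolution of the $N_j$, $j\in J$, is dual to the maximum of their dual norms. The linear functionals on $V$ that send the constant function $1$ to $1$ are exactly the point evaluations. Therefore $\sum_{j\in J}N_j(\ell_{J,j})=1/H_J$.

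Suppose $H_J>s$. Since $\sum_j\ell_{J,j}\equiv1$, every point $x$ satisfies $|\ell_{J,j}(x)|>sN_j(\ell_{J,j})$ for some $j\in J$. A union bound with (T2) or (T3) gives
$$H_J>R\ \Rightarrow\ \theta_J\le|J|\Delta/2,\qquad\qquad H_J>3L\ \Rightarrow\ \theta_J\le L\gamma. \tag{3}$$
If $|J|\varepsilon_d^*(p)\le1$, then $\theta_J\ge1-|J|\varepsilon\ge|J|\Delta$. Thus
$$H_J\le R\qquad\text{whenever } |J|\le L\text{ and }|J|\,\varepsilon^*_d(p)\le1. \tag{4}$$

If $d+1\le L$, then $\varepsilon_d^*(p)=1/(d+1)$. By (4), any $d+1$ of the convex sets $\{h_j\le R\}$ meet, and Helly's theorem finishes the proof, as in [CC23]. From now on assume $d\ge L$, so that $\varepsilon_d^*(p)=\varepsilon^*(p)\le1/L$.

*Step 2: a large pairwise overlap makes two norms comparable.* We claim that
$$\theta_{\{i,j\}}\ge p+\Delta\ \Rightarrow\ h_i\le\frac R\rho\,h_j,\qquad\qquad\theta_{\{i,j\}}\ge p+\Delta+\gamma\ \Rightarrow\ h_i\le\frac{3L}\rho\,h_j. \tag{5}$$
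Take $\ell=\ell_{ji}$. The events in (T1) for $j$ and in (T2) for $i$ have total mass at most $p+3\Delta/4$ under $\min(w_i,w_j)$. Under the first hypothesis, some $x$ lies in neither event, so
$$\rho N_j(\ell)<|\ell(x)|\le RN_i(\ell).$$
By the choice of $\ell$, we have $N_j\le(R/\rho)N_i$ on all of $V$. This is the first implication. The second follows in the same way from (T3).

*Step 3: there are few representatives.* Note that
$$\theta_{\{i,j\}}=1-2\varepsilon+\mathbb E_P\min(\bar w_i,\bar w_j). \tag{6}$$
For any $L+1$ indices we have, pointwise,
$$\sum_j\bar w_j-\sum_{i<j}\min(\bar w_i,\bar w_j)\le\max_j\bar w_j\le1.$$
Taking expectations and using (6) and (2), some pair among them has overlap at least $\phi(\varepsilon)\ge p+\Delta$.

Let $J$ be a maximal set whose pairwise overlaps are all less than $p+\Delta$. Then $|J|\le L$, so $H_J\le R$ by (4). Let $y$ attain $H_J$. It remains to bound $h_i(y)$ for $i\notin J$.

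*Step 4: the factor $R$ is paid only once.* Suppose first that $H_J\le3L$. By maximality, $\theta_{\{i,j\}}\ge p+\Delta$ for some $j\in J$. Then (5) gives $h_i(y)\le(R/\rho)\cdot3L$.

Suppose instead that $H_J>3L$. Then $\theta_J\le L\gamma$ by (3), and
$$\sum_{j\in J}\mathbb E_P\min(\bar w_i,\bar w_j)\ \ge\ \mathbb E_P\min\big(\bar w_i,\max_{j\in J}\bar w_j\big)\ \ge\ \varepsilon-\theta_J\ \ge\ \varepsilon-L\gamma .$$
By (6), some $j\in J$ satisfies
$$\theta_{\{i,j\}}\ge1-2\varepsilon+\frac\varepsilon L-\gamma=\phi(\varepsilon)+\frac1L\Big(\frac2{L+1}-\varepsilon\Big)-\gamma\ge p+\Delta+\gamma .$$
The last inequality uses (2) and $\frac2{L+1}-\frac1L\ge\frac1{3L}$. Now (5) gives $h_i(y)\le(3L/\rho)\cdot R$. ∎

### 2.2 Optimal Error under a Small-Ball Condition

**Lemma 2.2.** Let $D\in\mathcal C$ and $K\ge1$, and set
$$\rho=\frac{\kappa\sqrt p}{3K},\qquad R=(B+1)(4/\Delta)^{1/k}.$$
If $d_{TV}(P,D)\le\varepsilon$, there is a weight $w$ such that $(N,w)$ passes every test whenever $\|\cdot\|_D\le N\le K\|\cdot\|_D$. The same holds with probability $0.999$ if $P$ is the empirical distribution of an $\varepsilon$-corruption of $n\ge Cd/\Delta^2$ samples from $D$.

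*Proof.* Let $\|\ell\|_D=1$, and let $\sigma$ be the standard deviation of $\ell(X)$. We first check that $D\{|\ell|\le\kappa\sqrt p/3\}\le p$. If $\sigma\ge\sqrt p/3$, this follows from Definition 1.2. Otherwise $|\mathbb E\,\ell|>0.9$, and Chebyshev's inequality bounds the probability by $4\sigma^2\le p$. Next, Markov's inequality gives $D\{|\ell|>R\}\le\Delta/4$ and $D\{|\ell|>3L\}\le1/(9L^2)$.

So $D$ itself satisfies (T1)–(T3) with slack $\min\{\Delta/4,1/(18L^2)\}$. The measure $\min(P,D)$ has mass at least $1-\varepsilon$. Scale it to mass $1-\varepsilon$, and let $w$ be its density with respect to $P$.

For samples, slabs have VC dimension $O(d)$. With probability $0.999$, the clean empirical distribution $Q$ therefore agrees with $D$ on all slabs to within the slack. Use $\min(P,Q)$ in place of $\min(P,D)$. ∎

*Proof of the upper bounds in Theorem 1.3.* Take $K=1$. Consider all norms $N$ that pass every test together with some weight. By Lemma 2.1, the compact sets $\{h_N\le3LR/\rho\}$ have the finite intersection property. Return a point that lies in all of them. By Lemma 2.2, $\|\cdot\|_D$ is one of these norms. By (1), the error is at most
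$$\frac{9L(B+1)}{\kappa\sqrt p}\Big(\frac4\Delta\Big)^{1/k}.$$
This proves the finite-sample claim, and the bound on $\mathcal R(\varepsilon)$ for $\varepsilon\ge(1-p)/4$.

For $\varepsilon\le(1-p)/4$ the standard two-way argument applies. Return the mean $\mu'$ of any feasible $D'$, and let $\sigma'_v$ denote its standard deviations. The measure $G=\min(D,D')$ has mass $\theta\ge1-2\varepsilon\ge(1+p)/2$. At least $(1-p)/2$ of this mass lies outside the slab $|\langle v,x-\mu\rangle|\le\kappa\sigma_v'$. Hence $\sigma_v^2\ge\kappa^2\sigma_v'^2(1-p)/2$.

Let $\bar\mu$ be the mean of $G/\theta$. Hölder's inequality applied to $D-G$ gives
$$\theta\,|\langle v,\bar\mu-\mu\rangle|\le(2\varepsilon)^{1-1/k}B\sigma_v,$$
and likewise for $D'$. So $|\langle v,\mu'-\mu\rangle|=O(\varepsilon^{1-1/k})\,\sigma_v$ for every $v$. ∎

### 2.3 Finding Candidate Norms via Sum-of-Squares

**Lemma 2.3.** Fix $\varepsilon_1\in(0,1)$ and $p'<(1-\varepsilon_1)^2$. Suppose the empirical distribution $Q$ of $x_1,\dots,x_n$ is certifiable at level $p'$. From any $\varepsilon_1$-corruption one can compute, in time $n^{O(1)}$, a list of norms containing one with $\|\cdot\|_Q\le N\le O(1)\|\cdot\|_Q$.

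The algorithm alternates filtering and pruning, a design due to Ivkov and Kothari [IK22]. At inlier fraction $\alpha$, their theorem gives a shorter list and stronger closeness, but it requires anti-concentration at a level of order $\alpha^3$. The staircase requires levels close to $\alpha^2$, so we give a direct proof. High-entropy pseudo-expectations and their conditioning come from [KKK19, RY20], and the filter from [DKK+19].

*Proof.* Let $S$ be the set of uncorrupted indices. For $u\in[0,1]^n$, write $\|\ell\|_u^2=\frac1n\sum_iu_i\ell(z_i)^2$. The *mass* of an index set $I$ is $\frac1n\sum_{i\in I}u_i$. In indeterminates $\ell$ and $w_1,\dots,w_n$, put
$$M=\|\ell\|_Q^2,\qquad W=\frac1n\sum_{i\in S}u_iw_i .$$

*The basic inequality.* Choose $C_0>0$ with $q(s)^2\ge1-C_0s^2$ for all real $s$. The expression
$$M^tq\big(\ell(x_i)/\sqrt M\big)^2-M^t+C_0M^{t-1}\ell(x_i)^2$$
is a binary form of even degree in $\ell(x_i)^2$ and $M$, and it is nonnegative on the positive quadrant. It therefore equals $S_0+\ell(x_i)^2MS_1$ for sums of squares $S_0,S_1$, so it is SoS in $\ell$.

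Modulo $w_i^2=w_i$, both $u_iw_i$ and $1-u_iw_i$ are SoS. Multiply the expression by $u_iw_i/n$, sum over $S$, and apply the first certificate. This gives a constant-degree SoS proof of
$$(W-p')M^t\le C_0M^{t-1}\cdot\frac1n\sum_iu_iw_i\,\ell(z_i)^2. \tag{7}$$

*Constants.* Choose $\alpha\in(0,1-\varepsilon_1)$ and $p''$ with $p'<p''<\alpha^2$. Set
$$\beta=1-\varepsilon_1-\alpha,\qquad C_1=\frac{C_0}{\alpha-p'},\qquad A=1+\frac{2B'^4C_1^2}\beta,\qquad\eta=\frac\beta{16A}.$$
Choose an even $r$ and $\lambda>0$ such that
$$C_0C_1^{t-1}\lambda+C_1^t(p''/\alpha^2)^r\le(p''-p')\eta^t. \tag{8}$$
Call $u$ *good* if $S$ has mass at least $\alpha$. For good $u$, inequality (7) with $w\equiv1$ gives
$$M\le C_1\|\ell\|_u^2. \tag{9}$$
This is an inequality between quadratic forms, so it also has an SoS proof.

*The algorithm.* Start from $u\equiv1$ and apply the following steps recursively. Abandon a branch if $\|\cdot\|_u$ becomes degenerate.

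1. **Filter.** Look for a degree-4 pseudo-expectation satisfying $\|\ell\|_u^2=1$ whose scores $\tau_i=\tilde{\mathbb E}\,\ell(z_i)^4$ have $\frac1n\sum_iu_i\tau_i>A$. While one exists, replace each $u_i$ by $u_i(1-\tau_i/\tau_{\max})$, where the maximum is over the support of $u$.
2. **Record.** Add $\sqrt{C_1}\,\|\cdot\|_u$ to the list.
3. **Solve.** Among pseudo-expectations of sufficiently large constant degree satisfying
$$\Big\{w_i^2=w_i,\quad\tfrac1n\textstyle\sum_iu_iw_i\ge\alpha,\quad\|\ell\|_u^2=1,\quad\tfrac1n\sum_iu_iw_i\ell(z_i)^2\le\lambda\Big\},$$
find one that minimizes $\sum_iu_i(\tilde{\mathbb E}w_i)^2$. If there is none, end the branch.
4. **Prune.** For each $T\in[n]^r$, let $w_T=\prod_{i\in T}w_i$. If $\tilde{\mathbb E}w_T>0$, let $\tilde{\mathbb E}_T[\cdot]=\tilde{\mathbb E}[w_T\,\cdot\,]/\tilde{\mathbb E}w_T$ and $s_i=\tilde{\mathbb E}_T\,\ell(z_i)^2$. Recurse on the vector obtained by setting $u_i=0$ whenever $s_i>\frac12$.

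*Running time.* Each filter iteration sets a weight to zero, so there are at most $n$ per node. In Step 4 we have $\frac1n\sum_iu_is_i=1$. Since the filter has stopped, we also have $\frac1n\sum_iu_is_i^2\le A$. By Cauchy–Schwarz, each pruning removes mass at least $1/(4A)$. The recursion thus has depth at most $4A$ and branching at most $n^r$.

*One step from a good vector.* Let $u$ be good. The second certificate and (9) give $\frac1n\sum_{i\in S}\tau_i\le B'^4C_1^2$. So at most a $\beta/2$ fraction of the mass removed by a filter iteration belongs to $S$.

Now let $u$ be good at Step 2. If $M\ge\lambda\|\ell\|_u^2$ for all $\ell$, then by (9) the recorded norm lies between $\|\cdot\|_Q$ and $\sqrt{C_1/\lambda}\,\|\cdot\|_Q$, as required.

Otherwise the system in Step 3 has a true solution with $w=\mathbf 1_S$. First-order optimality in the direction of this solution, followed by Cauchy–Schwarz, gives
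$$\tilde{\mathbb E}W\ge\frac1n\sum_iu_i(\tilde{\mathbb E}w_i)^2\ge\alpha^2 .$$
Hence $\tilde{\mathbb E}W^r\ge\alpha^{2r}$. By (7) and (9), the system proves $(W-p')M^t\le C_0C_1^{t-1}\lambda$ and $M^t\le C_1^t$. The univariate inequality
$$(p''-p')W^r\le W^r(W-p')+(p'')^r$$
holds for all $W\ge0$, so the system proves it as well. Multiplying it by $M^t$ and using (8), we obtain
$$\tilde{\mathbb E}[W^rM^t]\le\eta^t\,\tilde{\mathbb E}[W^r].$$

The polynomial $W^r$ is a nonnegative combination of the $w_T$, and $\tilde{\mathbb E}[w_TM^t]\ge0$ for every $T$. So some $T$ has $\tilde{\mathbb E}w_T>0$ and $\tilde{\mathbb E}_TM^t\le\eta^t$. Since $t$ is even, $\tilde{\mathbb E}_TM\le\eta$. For this $T$ we have $\frac1n\sum_{i\in S}s_i\le\eta$, so pruning removes mass at most $2\eta$ from $S$.

*Conclusion.* Follow these choices of $T$ from the root. By induction, the total mass lost from $S$ is at most $\beta/2+4A\cdot2\eta=\beta$, so $u$ stays good. The path is finite. It therefore ends at a node that records a suitable norm. ∎

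### 2.4 Rounding

Actual distributions over feasible solutions are pseudo-expectations of every degree. By Lemma 1.4, we therefore cannot return $\tilde{\mathbb E}[\mu]$ for an arbitrary pseudo-expectation, as [KSS18, CSS25] do. We use the following procedure.

**Algorithm 2.4.**

1. Compute the list of Lemma 2.3 with $\varepsilon_1=\varepsilon^*(p)$, and multiply each norm by $2$.
2. Compute the tests associated with this list.
3. Let $P$ be the empirical distribution of the input. Discard each norm $N$ for which no weight $w$ makes $(N,w)$ pass all these tests.
4. Return a minimizer $\hat\mu$ of $\max_Nh_N(y)$, where $N$ ranges over the remaining norms.

*Proof of Theorem 1.6.* Step 2 consists of $n^{O(1)}$ generalized eigenvector problems and second-order cone programs. Step 3 solves one linear program per norm, and Step 4 is a second-order cone program. No program size depends on $\Delta$.

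By Lemma B.1, with probability $0.999$ the clean empirical distribution is certifiable at a fixed level below $(1-\varepsilon^*(p))^2$, and its norm is within a factor $2$ of $\|\cdot\|_D$. The list then contains a norm $N$ with $\|\cdot\|_D\le N\le K\|\cdot\|_D$, for a known constant $K$.

Choose $\rho$ and $R$ as in Lemma 2.2. Except with further probability $0.001$, the norm $N$ survives Step 3. Lemma 2.1 applies to the surviving norms, so
$$h_D(\hat\mu)\le Kh_N(\hat\mu)\le3KLR/\rho=O(\Delta^{-1/k}).$$
The theorem follows from (1). ∎

### 2.5 Robust Gaussian Mean Estimation with Unknown Covariance

*Proof of Theorem 1.8.* Run Algorithm 2.4 with $p=\frac16$. Then $L=2$, $\varepsilon_d^*(p)=\frac12$ in every dimension, and $\Delta=\delta/2$. By Lemma 1.7 with $\nu$ a point mass, Gaussians are certifiable at level $\frac15<\frac14$. As above, the list contains a norm $N$ with $\|\cdot\|_D\le N\le K\|\cdot\|_D$, where $K$ is now an absolute constant.

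Gaussians also satisfy the small-ball condition with $\frac1{12}$ in place of $p$. So for an absolute constant $\rho$, conditions (T1) and (T3) hold for $D$ with constant slack. They hold for the clean sample with probability $0.999$ once $n\ge Cd$.

For (T2), use coordinates in which $D$ is standard. Put $j=\lceil\Delta n/2\rceil$ and $\xi=\sqrt{2j\log(en/j)+14}$. A $j\times d$ standard Gaussian matrix has operator norm at most $\sqrt j+\sqrt d+\xi$, except with probability $e^{-\xi^2/2}$. By a union bound, with probability $0.999$ this holds for every set of $j$ clean samples.

On this event, if $\|\ell\|_D=1$, then fewer than $j$ clean samples satisfy
$$|\ell(x_i)|>R:=2+\sqrt{d/j}+\xi/\sqrt j .$$
So (T2) holds with this $R$, and $N$ survives Step 3. By Lemma 2.1, the error is
$$O(R)=O\Big(\sqrt{\log(e/\delta)}+\sqrt{d/(\delta n)}\Big).\qquad∎$$

## References

[CC23] Z. Chen and Y. Cherapanamjeri. Statistical barriers to affine-equivariant estimation. arXiv:2310.10758.

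[CSS25] H. Chen, D. N. Sridharan and D. Steurer. Outlier-robust mean estimation near the breakdown point via sum-of-squares. SODA 2025; arXiv:2411.14305.

[DG05] P. L. Davies and U. Gather. Breakdown and groups. *Ann. Statist.* 33, 2005.

[DG07] P. L. Davies and U. Gather. The breakdown point: examples and counterexamples. *REVSTAT* 5, 2007.

[DKK+19] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart. Robust estimators in high dimensions without the computational intractability. *SIAM J. Comput.* 48, 2019.

[DL21] J. Depersin and G. Lecué. On the robustness to adversarial corruption and to heavy-tailed data of the Stahel–Donoho median of means. arXiv:2101.09117.

[IK22] M. Ivkov and P. K. Kothari. List-decodable covariance estimation. STOC 2022; arXiv:2206.10942.

[KKK19] S. Karmalkar, A. Klivans and P. K. Kothari. List-decodable linear regression. NeurIPS 2019.

[KSS18] P. K. Kothari, J. Steinhardt and D. Steurer. Robust moment estimation and improved clustering via sum of squares. STOC 2018.

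[PN26] T. Peng and M. Neykov. Minimax rates for robust Gaussian mean estimation near the breakdown point under constraints. arXiv:2610.36283.

[Rez95] B. Reznick. Uniform denominators in Hilbert's seventeenth problem. *Math. Z.* 220, 1995.

[RY20] P. Raghavendra and M. Yau. List decodable learning via sum of squares. SODA 2020.

[Zuo04] Y. Zuo. Projection-based affine equivariant multivariate location estimators with the best possible finite sample breakdown point. *Statist. Sinica* 14, 2004.

## A Information-Theoretic Lower Bounds

### A.1 Smoothing a finitely supported distribution

Call a finitely supported distribution $\nu$ on the unit ball *$p$-spread* if every hyperplane not containing its support has mass at most $p$. For $0<s\le\frac12$ and $0\le\tau\le s^k$, put
$$\nu^{s,\tau}=(1-\tau)\,\nu*\mathcal N(0,s^2I)+\tau\,\mathcal N(0,I).$$

**Lemma A.1.** If $\nu$ is $p$-spread, then $\nu^{s,\tau}\in\mathcal C_d(p,\kappa_0,k,B_0)$ for some $\kappa_0,B_0$ that do not depend on $s$, $\tau$ or the ambient dimension.

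*Proof.* Fix a unit vector $v$. Let $r\le2$ be the width of the support of $\nu$ in direction $v$, and let $\omega=\max(r,s)$.

A set of atoms with mass greater than $p$ has the same affine hull as the support. There are finitely many such sets, and seminorms with the same kernel are equivalent. So each such set has width at least $c_\nu r$ in direction $v$, where $c_\nu>0$ depends only on $\nu$ and $p$.

Let $c=\frac12\min(c_\nu,p)$, and consider a slab of width $c\omega$ normal to $v$. It has mass at most $p$ under $\nu$ if $\omega=r$, and under $\mathcal N(0,s^2I)$ if $\omega=s$. The same holds for its translates, so it has mass at most $p$ under the convolution. Since $c\omega\le p$, it also has mass at most $p$ under $\mathcal N(0,I)$, and hence under $\nu^{s,\tau}$. In particular, $\sigma_v^2\ge(1-p)(c\omega/2)^2$.

Let $a$ be the projection of any atom onto $v$, and let $X\sim\nu^{s,\tau}$. Since $\tau\le s^k\le s^2$,
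$$\mathbb E(\langle v,X\rangle-a)^2\le4\omega^2,\qquad\mathbb E|\langle v,X\rangle-a|^k\le2(1+\sqrt k)^k\omega^k .$$
Thus $\sigma_v\asymp\omega$, and both conditions of Definition 1.2 follow. ∎

### A.2 Lower Bound for the Staircase

We prove the lower bounds in Theorem 1.3. Simplex configurations also underlie the $1/(d+1)$ barrier of [CC23]. Here we must also control the mass of every hyperplane, and we put mass on the edges to obtain the ramps.

Let $\varepsilon_0=\varepsilon_d^*(p)$ and $m=\lceil1/\varepsilon_0\rceil$. One of two cases holds:

* $\varepsilon_0=1/m$, with $m=\min(L,d+1)$ and $p\ge1-2/m$;
* $m=L+1\le d+1$, with $\frac1m<\varepsilon_0<\frac1{m-1}$ and $\phi(\varepsilon_0)=p$.

Put $a=\frac2m-\varepsilon_0$ and $b=(m\varepsilon_0-1)/\binom m2$. In both cases,
$$ma+\tbinom m2b=1,\qquad a+(m-1)b=\varepsilon_0,\qquad2\varepsilon_0-b\ge1-p,\qquad a>(m-2)b. \tag{10}$$
The last inequality is trivial in the first case, where $b=0$. In the second case it follows from $a>\frac{m-2}{m(m-1)}$, $b<\frac2{m(m-1)^2}$ and $m\ge3$.

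Let $v_1,\dots,v_m\in\mathbb R^d$ be unit vectors forming a regular simplex centered at $0$. Let $\pi$ put mass $a$ on each vertex and mass $b$ on each edge midpoint. Let $F_i$ be the facet opposite $v_i$. By (10), $\pi$ has mass $\varepsilon_0$ outside $F_i$. Define $\nu_i$ by spreading this mass uniformly over $n_0$ points in general position in the relative interior of $F_i$. If $m=2$, let $\nu_i$ be the point mass on $F_i$.

*Each $\nu_i$ is $p$-spread when $n_0$ is large.* This is clear for $m=2$. For $m\ge3$, consider a hyperplane not containing $F_i$.

* Suppose it misses exactly one vertex of $F_i$. Then it also misses the $m-2$ adjacent midpoints in $F_i$ and the whole relative interior. The missed mass is $a+(m-2)b+\varepsilon_0=2\varepsilon_0-b\ge1-p$.
* Suppose it misses at least two vertices. Then the missed mass is at least $2a+\varepsilon_0(1-m/n_0)$. Since $a>(m-2)b$, this exceeds the previous quantity for large $n_0$.

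Now set $P=\pi^{s,\tau}$ and $D_i=\nu_i^{s,\tau}$. Then $d_{TV}(P,D_i)\le(1-\tau)\varepsilon_0$, and $D_i\in\mathcal C$ by Lemma A.1. Since $m\le L+1$, the constants $\kappa_0,B_0$ can be chosen independently of $d$.

The functions $\ell_i(x)=\big(1+(m-1)\langle v_i,x\rangle\big)/m$ sum to $1$, and $\ell_i$ vanishes on $F_i$. Hence $\|\ell_i\|_{D_i}^2\le s^2+\tau\le2s^2$. Every $y$ has $\ell_i(y)\ge1/m$ for some $i$. By (1),
$$\max_i\|y-\mu_{D_i}\|_{\Sigma_{D_i}}\ge\frac1{\sqrt2\,ms}-1 .$$
For $\varepsilon\ge\varepsilon_0$, take $\tau=0$ and let $s\to0$. This gives $\mathcal R(\varepsilon)=\infty$. For $\varepsilon=\varepsilon_0-\Delta$ with $\Delta$ below a small constant, take $\tau=\Delta/\varepsilon_0$ and $s=\tau^{1/k}$. This gives $\mathcal R(\varepsilon)\gtrsim\Delta^{-1/k}$.

For the remaining values of $\varepsilon$ it suffices to show $\mathcal R(\varepsilon)\gtrsim\varepsilon^{1-1/k}$. We use the standard example $P=\mathcal N(0,I)$ and
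$$D_\pm=(1-\varepsilon)\,\mathcal N(0,I)+\varepsilon\,\mathcal N(\pm\varepsilon^{-1/k}e_1,I).$$
Both covariances lie between $I$ and $2I$. Every unit projection has density at most $1$ and $k$-th central moment at most $(2+\sqrt k)^k$. So $D_\pm\in\mathcal C$ for suitable $\kappa_0,B_0$. Both are feasible, and their means are $\pm\varepsilon^{1-1/k}e_1$. ∎

### A.3 Lower Bounds for Feasible Means

*Proof of Lemma 1.4.* For part 1, let $\nu$ have an atom of mass $p$ at $0$. Place the rest of its mass on finitely many points of $(0,1]e_1$, each with mass at most $p$. By Lemma A.1, $D_1=\mathcal N(0,s^2I)$ and $D_2=\nu^{s,0}$ belong to $\mathcal C$. Both are within $(1-p)/2$ of their average in total variation. Let $s\to0$.

For part 2, we work in the plane and fill any further coordinates with independent standard Gaussians. Put $a=11+21/\kappa$ and, for $s\le1$,
$$D_1=\mathcal N\big(ae_1,\operatorname{diag}(1,s^2)\big),\qquad D_2=\mathcal N\big(ae_2,\operatorname{diag}(s^2,1)\big),\qquad P=\tfrac12(D_1+D_2).$$
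On $[0,s]^2$ both densities are at least $c/s$, where $c>0$ depends only on $a$. With $s=\delta/c$ their overlap is at least $\delta$, so both are feasible.

Let $D$ be any feasible distribution. It overlaps $D_1$ or $D_2$ in mass at least $\frac14$. Under both of these, $f(x)=x_1+x_2$ has mean $a$ and variance at most $2$. Therefore
$$D\{|f-a|\le10\}\ge0.23>p.$$
By the small-ball condition, the standard deviation of $f$ under $D$ is less than $10/\kappa$. Chebyshev's inequality then gives $|\mathbb E_Df-a|\le10+21/\kappa$, so $f(\mu_D)\ge1$.

Every convex combination $y$ of feasible means thus has $y_1\ge\frac12$ or $y_2\ge\frac12$. Its error with respect to $D_2$ or $D_1$, respectively, is at least $1/(2s)=\Omega(1/\delta)$. ∎

## B Facts about Certificates

### B.1 Certificates survive sampling

**Lemma B.1.** Let $D\in\mathcal C$ be certifiable at level $p'$ with parameters $(q,t,B')$, let $k\ge4t$, and fix $\eta>0$. Let $Q$ be the empirical distribution of $n\ge(2d)^C$ samples, where $C$ may depend on $\eta$. With probability $0.999$, $Q$ is certifiable at level $p'+\eta$ with parameters $(q,t,2B')$, and $\frac12\|\cdot\|_D\le\|\cdot\|_Q\le2\|\cdot\|_D$.

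*Proof.* Use coordinates in which $D$ has mean $0$ and covariance $I$. Then $\|\ell\|_D$ is the length $|\ell|$ of the coefficient vector. The moments of $D$ of order at most $4t$ are bounded by a constant. By Chebyshev's inequality and a union bound, with probability $0.999$ all moments of $Q$ of order at most $2t$ are within $(2d)^{O(1)}/\sqrt n$ of those of $D$. This gives the comparison of norms.

The coefficients of the forms in Definition 1.5 are polynomials of bounded degree in these moments. So the first form for $Q$, at level $p'+\eta$, equals the first form for $D$ plus
$$\eta|\ell|^{2t}+\langle\ell^{\otimes t},E\,\ell^{\otimes t}\rangle,$$
where $E$ is symmetric and $\|E\|\le(2d)^{O(1)}/\sqrt n$. For large $C$ we have $\eta I+E\succeq0$, so the added term is SoS. The same argument applies to the second form, with slack $15B'^4|\ell|^4$. ∎

### B.2 Proof of Lemma 1.7

Let the random vector $Y$ consist of an orthonormal basis of the affine functions in $L^2(\nu)$, evaluated at a sample from $\nu$. Let $g$ be an independent standard Gaussian. For $X\sim D=\nu*\mathcal N(0,\Gamma)$, the variable $\ell(X)$ has the law of
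$$Z=\langle c,Y\rangle+\sigma g .$$
Here $c$ is linear in $\ell$, $\sigma^2$ is a positive semidefinite quadratic form in $\ell$, and $\|\ell\|_D^2=|c|^2+\sigma^2$. We build the certificates in the variables $(c,\sigma)$, which involve neither $\Gamma$ nor $d$.

On the sphere $|c|^2+\sigma^2=1$ we have $\Pr[Z=0]\le p$. Let $f_j(z)=\max(1-j|z|,0)$. The functions $\mathbb Ef_j(Z)^2$ are continuous in $(c,\sigma)$ and decrease to $\Pr[Z=0]$. By compactness, $\sup\mathbb Ef_j(Z)^2<p'$ for some $j$.

By Bernstein's weighted approximation theorem, $f_j$ is a limit of polynomials in the norm $\sup_z|f(z)|e^{-z^2/8}$. Moreover, $\mathbb Ee^{Z^2/4}$ is bounded on the sphere. After symmetrizing and rescaling a close approximation, we obtain an even polynomial $q$ with $q(0)=1$ and $\sup\mathbb Eq(Z)^2<p'$.

For even $t\ge\deg q$, the form
$$F(c,\sigma)=(|c|^2+\sigma^2)^t\Big(p'-\mathbb E\,q\big(Z/\sqrt{|c|^2+\sigma^2}\big)^2\Big)$$
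is therefore positive definite. Reznick's theorem [Rez95] states that a positive definite form becomes SoS when multiplied by a sufficiently large power of the squared Euclidean norm. So $F$ is SoS for large $t$.

Since $F$ is even in $\sigma$, averaging over the sign of $\sigma$ gives $F=S_0+\sigma^2S_1$, where $S_0,S_1$ are sums of squares of polynomials in $(c,\sigma^2)$. Substituting the expressions for $c$ and $\sigma^2$ in terms of $\ell$ gives the first certificate.

The second certificate follows from the identity $\mathbb EZ^4=\mathbb E\langle c,Y\rangle^4+6|c|^2\sigma^2+3\sigma^4$ and the SoS inequality $\langle c,Y\rangle^4\le|Y|^4|c|^4$. ∎
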